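# Online Regression with Self-Tuning Tubes: Near-Optimal Sparsity and Learning Rates under Unknown Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study stochastic gradient descent with the $\epsilon$-insensitive loss and Gaussian kernels. The response is a function of Hölder smoothness $r$ plus independent noise with law $P$, and the inputs are regularly distributed on a $d$-dimensional domain or manifold. We ask how well the function can be learned, up to an additive constant, when all but $N$ of the $T$ responses are discarded on arrival. The answer is an explicit quantity $\delta_P(T,N)$. A one-pass algorithm that does not know $P$ attains it in the uniform norm, up to logarithms, for every $P$. If $P$ is log-concave, or more generally satisfies the Csörgő–Révész condition, no such algorithm does better by more than logarithms, even if it knows $P$. With $N=T$, the same algorithm is therefore nearly minimax among all estimators for each of these laws. For the noise example of Wang, Hu and Yin, it attains the rate $(\log T/T)^{r/(r+d)}$ with about $T^{d/(r+d)}$ support vectors.

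**Keywords** Quantile regression · Gaussian kernels · Insensitive loss · Sparsity · Noise adaptivity · Learning rate

## 1 Introduction

Kernel methods for quantile regression return a sum of kernel functions centred at sample points, the support vectors. Their number determines the cost of storing and evaluating the estimate. Let $\{(x_t,y_t)\}_{t=1}^T$ be independent observations from a distribution $\rho$ on $X\times\mathbb R$, where $X\subset\mathbb R^n$ is compact. We consider the additive model
$$y=f^*(x)+\xi,\tag{1}$$
in which $\xi$ is independent of $x$ and has an unknown law $P$. If $q_\tau$ is a $\tau$-quantile of $P$, then $f_{\rho,\tau}=f^*+q_\tau$ is a quantile regression function. So the nonparametric task is to learn $f^*$ up to a constant. With $\rho_X$ the marginal distribution of $x$, we measure errors by
$$|g|_p=\inf_{c\in\mathbb R}\|g-c\|_{L^p(\rho_X)},\qquad 1\le p\le\infty .$$

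Let $K_\sigma(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}$ be the Gaussian kernel, and let $(\mathscr H_\sigma,\|\cdot\|_\sigma)$ be its reproducing kernel Hilbert space on $\mathbb R^n$. The $\epsilon$-insensitive pinball loss is $\phi_\tau^\epsilon(z)=(1-\tau)(z-\epsilon)_++\tau(-z-\epsilon)_+$. Stochastic gradient descent (SGD) for this loss reads
$$f_{t+1}=(1-\eta_t\lambda)f_t-\eta_t(\phi_\tau^{\epsilon_t})'_-\big(f_t(x_t)-y_t\big)K_\sigma(x_t,\cdot).\tag{2}$$
An observation inside the tube of half-width $\epsilon_t$ around $f_t$ creates no support vector.

Hu, Xiang and Zhou [12] analysed this recursion for a general kernel, and Wang, Hu and Yin [21] did so for Gaussians with flexible variance. Both aimed to balance sparsity against accuracy, and both let $\epsilon_t\to0$. If $P$ has no atoms, however, the probability of falling inside a shrinking tube tends to zero, so the expected fraction of support vectors tends to one. To ask what the best balance is, we isolate the way in which (2) reads its data.

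**Definition 1** A *passive algorithm* sees every $x_t$ and may use random numbers. At step $t$ it chooses a Borel set $S_t\subset\mathbb R$ on the basis of what it has seen. If $y_t\in S_t$, it sees $y_t$, and the observation is *used*. Otherwise it learns only that $y_t\notin S_t$. The algorithm has *budget* $N$ if the expected number of used observations is at most $N$ for every target under consideration.

Every tuning of (2) is passive, and its used observations are its support vectors. Every estimator is passive with budget $T$.

Our algorithm lets the data choose the tube. Below, $r$ is the smoothness of $f^*$, $d$ is the dimension of $X$, $\ell\ge n+2r+1$ is a fixed number, and $\Lambda=\log T$ with $T\ge3$.

**Definition 2** Given $T$, $N>0$ and constants $Q,B_1,B_2,B_3\ge2$, put
$$\sigma_k=Q^{-3\ell-2k},\qquad \delta_k=Q^{1-2rk},\qquad w_k=B_1\delta_k,\qquad J=\lfloor N/(B_3\Lambda^2)\rfloor .$$
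The *self-tuning tube algorithm* starts from $f_1=0$ and runs in epochs $k=1,2,\dots$ until the data end. In epoch $k$ it forms the residuals $Z_t=y_t-f_t(x_t)+w_kU_t$, where the $U_t$ are independent standard logistic variables. Each epoch has two phases.

*Probe.* Leave $f_t$ unchanged, and keep the $J$ smallest and the $J$ largest residuals of this phase. After $m$ observations, for $1\le j\le\min\{J,m/2\}$, let $a$ be the $j$-th smallest residual and $b$ the $j$-th largest. Let $V$ be the number of residuals in $[a-w_k,a]\cup[b,b+w_k]$. The probe ends as soon as
$$V^2\ge B_2\,j\,\sigma_k^{-d}\Lambda\tag{3}$$
for some $j$. The least such $j$ fixes $a$, $b$ and $V$.

*Descent.* For the next $m$ observations, set
$$f_{t+1}=f_t+\eta\,\big(\mathbf 1_{\{Z_t>b\}}-\mathbf 1_{\{Z_t<a\}}\big)K_{\sigma_k}(x_t,\cdot),\qquad \eta=\frac{Q^{2\ell}w_k}{V\sigma_k^{d}}.\tag{4}$$

An observation is used if it enters the kept residuals or changes $f_t$. Once $\lfloor N\rfloor$ observations have been used, the remaining ones are ignored.

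This algorithm is passive, and $f_{T+1}$ has at most $N$ support vectors. Step (4) is (2) with $\tau=\frac12$, $\lambda=0$ and $\epsilon=(b-a)/2$, applied to shifted and slightly perturbed responses.

Several lines of work are close to ours. Steinwart and Christmann [18] bounded the asymptotic fraction of support vectors for a fixed tube. Smola et al. [17] chose $\epsilon$ to maximize asymptotic efficiency for a known noise law. Kivinen et al. [16] adjusted $\epsilon$ online to reach a prescribed fraction of support vectors, and Berberidis et al. [2] discarded small residuals in linear regression. Online learning with decreasing Gaussian variances appears in [11, 20]. The classical rate $T^{-r/(2r+d)}$ is nearly attained by batch Gaussian machines [6, 10], and its analogue for additive quantile models is attained online in [23].

Faster rates are possible when the noise has a sharp edge [9]. Jirak, Meister and Reiß [14] adapt to a power-law edge in one dimension, and the $\rho$-estimators of [1] have risk bounds in Hellinger distance for a given model of the noise. These are batch methods. For a single location parameter, adaptation to unknown symmetric noise is studied in [4, 15].

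This paper determines the best accuracy for each budget, up to logarithms, separately for each noise law in a class that contains all log-concave laws. It also shows that Definition 2 attains this accuracy without knowing the law. To our knowledge, such simultaneous optimality is new in nonparametric regression even for batch estimators with no constraint on sparsity.

The proofs borrow three ideas: added noise as a way to regularize a location problem [8], residual correction by kernels of decreasing width [22], and conjugation by exponential weights [3].

## 2 Main Results and Effects of the Tube

Throughout, (1) holds and $X$ is a compact subset of a $d$-dimensional $C^\infty$ embedded submanifold of $\mathbb R^n$, $1\le d\le n$. We assume that
$$C_X^{-1}h^d\le\rho_X(B(x,h))\le C_Xh^d\qquad\text{for } x\in X,\ 0<h\le1.\tag{5}$$
This covers densities bounded above and below on a Lipschitz domain or a compact manifold. The target lies in the Hölder ball $\mathscr F=\{f:\|f\|_{C^r(\mathbb R^n)}\le R\}$, where $r>0$ and $R\ge1$. The constants $Q,B_1,B_2,B_3$ are fixed in Section 3. They do not depend on $P$, $f^*$, $T$ or $N$.

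We begin with the noise considered in [21, Theorem 24.1]. For this noise $f^*$ is the conditional median.

**Theorem 1** *Let $P$ have density $\frac{\zeta+1}2|z|^\zeta$ on $[-1,1]$, where $\zeta\ge0$, and let $T\ge6$. Run Definition 2 on the first $\lceil T/2\rceil$ observations with $N=T^{d/(r+d)}\Lambda^3$. Let $\hat f$ be its last iterate plus the midrange of the unperturbed residuals of the remaining observations. Then $\hat f$ has at most $N$ support vectors, and with probability at least $1-3/T$,*
$$\sup_X|\hat f-f^*|\le C^*\Big(\frac{\log T}T\Big)^{\frac r{r+d}}.$$
*Conversely, for every passive algorithm with budget $N'\ge1$ and output $\tilde f$, there is $f^*\in\mathscr F$ such that, with probability at least $1/50$,*
$$|\tilde f-f^*|_1\ge c^*\max\big\{T^{-\frac r{r+d}},\ (N')^{-\frac rd}\big\}.$$
*The positive constants $C^*$ and $c^*$ do not depend on $T$ or $N'$.*

**Remark 1** For this noise and $d=n$, the $L^2$ rate in [21] is $T^{-r/((2n+5r)(\zeta+2))}$, under Sobolev rather than Hölder smoothness. A shrinking tube reads the noise at its centre, where the density vanishes when $\zeta>0$. The information lies at the edges $\pm1$. A tube that nearly reaches them is more accurate and also much sparser. The exponents of both the error and the budget in Theorem 1 are optimal.

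To treat general noise, we compare the mass of a short interval with the mass of the tail in which it lies.

**Definition 3** For $I=[z,z']$ let $\nu(I)=\min\{P([z,\infty)),P((-\infty,z'])\}$. For $\delta,T,N>0$ put
$$D_P(\delta;T,N)=\sup_{|I|\le\delta,\ P(I)>0}\ \min\{N,T\nu(I)\}\Big(\frac{P(I)}{\nu(I)}\Big)^2,$$
$$\delta_P(T,N)=\inf\big\{\delta\in(0,1]:\ D_P(\delta;T,N)\ge\delta^{-d/r}\big\},\qquad\inf\emptyset:=1 .$$

If an edge of the tube lies in $I$, about $\min\{N,T\nu(I)\}$ exceedances can be used, and a shift by $\delta$ changes their frequency by a fraction $P(I)/\nu(I)$. So $D_P$ counts the parameters that can be learned to accuracy $\delta$, while $\mathscr F$ has about $\delta^{-d/r}$ parameters at that accuracy. The function $D_P$ is nondecreasing in each argument and is at most $T$. It follows that
$$\delta_P(T/\gamma,N/\gamma)\le\gamma^{r/d}\delta_P(T,N)\qquad\text{for }\gamma\ge1.\tag{6}$$

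The lower bound needs the following condition on the noise, which goes back to Csörgő and Révész [5].

**Definition 4** Let $F$ be the distribution function of $P$ and $v=\min\{F,1-F\}$. We call $P$ *$\kappa$-regular* if it has a density $p$ that is positive and locally Lipschitz on an open interval, vanishes elsewhere, and satisfies $v|p'|\le\kappa p^2$ almost everywhere on that interval.

**Example 1** If $p$ is log-concave, then so are $F$ and $1-F$. Hence $p'F\le p^2$ and $-p'(1-F)\le p^2$, and $P$ is $1$-regular. The Student, Pareto, Beta, Gamma and Weibull laws are $\kappa$-regular for some $\kappa$, whatever their parameters. Indeed, $v|p'|/p^2$ is continuous for these laws and has finite limits at both ends of the support.

Our general results are the following.

**Theorem 2** *There is a constant $C^*$, independent of $P$, $T$ and $N$, with the following property. For every probability law $P$ and every $f^*\in\mathscr F$, the last iterate of Definition 2 satisfies*
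$$|f_{T+1}-f^*|_\infty\le C^*\delta_P(T/\Lambda,N/\Lambda^3)\le C^*\Lambda^{3r/d}\,\delta_P(T,N)$$
*with probability at least $1-1/T$.*

**Theorem 3** *Let $P$ be $\kappa$-regular. Let $\tilde f$ be the output of any passive algorithm with budget $N$, which may depend on $P$. Then there is $f^*\in\mathscr F$ such that, with probability at least $1/50$,*
$$|\tilde f-f^*|_1\ge c^*\Lambda^{-r/d}\,\delta_P(T,N).$$
*The constant $c^*>0$ is independent of $T$ and $N$, and depends on $P$ only through $\kappa$.*

Thus, for regular noise, $\delta_P(T,N)$ is the optimal error up to logarithms in every seminorm $|\cdot|_p$. The constants are the same for all log-concave densities. The next corollary evaluates this error.

**Corollary 1** *Let $P$ be $\kappa$-regular and $0<\alpha\le\infty$. Suppose that $p/v^{1-1/\alpha}$ is bounded above, and is bounded away from zero on one side of the median within the support. Then for $1\le N\le T$, with constants depending on $P$,*
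$$\delta_P(T,N)\asymp\begin{cases}\max\big\{N^{-\frac rd},\ T^{-\frac r{\alpha r+d}}\big\},&\alpha\le2,\\[4pt]\max\big\{N^{-\frac rd},\ \big(N\,(T/N)^{2/\alpha}\big)^{-\frac r{2r+d}}\big\},&\alpha\ge2.\end{cases}$$

Gamma and Weibull noise of shape $\alpha$ are examples. There are three regimes, each up to logarithms.

- For $\alpha\le2$, sparsity is free. A budget $T^{d/(\alpha r+d)}$ gives the accuracy of the best batch estimator.
- For $2<\alpha<\infty$, each used observation is worth $(T/N)^{2/\alpha}$ ordinary ones, until the floor $N^{-r/d}$ is reached.
- For $\alpha=\infty$, as with Laplace noise, no tube improves on keeping the first $N$ observations.

The smoothness need not be known either.

**Corollary 2** *Let $0<r_0<r_1$. There is a passive algorithm with budget $N$, depending on neither $P$ nor $r$, with the following property. For every $P$, every $r\in[r_0,r_1]$ and every $f^*$ with $\|f^*\|_{C^r}\le R$, its output satisfies $|\hat f-f^*|_\infty\le C^*\delta_P(T/\Lambda,N/\Lambda^4)$ with probability at least $1-C^*\Lambda/T$. The constant $C^*$ does not depend on $P$, $r$, $T$ or $N$.*

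To recover a particular quantile function, take further observations. Let $\hat q_\tau$ be the empirical $\tau$-quantile of their residuals $y-f_{T+1}(x)$, and let $\tilde q_\tau$ be that of their noise values. Order statistics are $1$-Lipschitz in the maximum norm, so for all $\tau$ at once,
$$\sup_X|f_{T+1}+\hat q_\tau-f_{\rho,\tau}|\le2|f_{T+1}-f^*|_\infty+|\tilde q_\tau-q_\tau|.\tag{7}$$
This step adds no support vectors, but its observations are not counted in $N$. The last term is the error of a one-dimensional sample quantile, and it can dominate.

We note three limits of these results. The noise is independent of $x$. The lower bounds count used observations, so they do not restrict the number of centres of a method that reads every response and then compresses. Finally, the tuning constants supplied by the proof are large, and we make no claim about practical performance.

## 3 Error Analysis and Proofs of Main Results

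We show that one epoch acts on the error nearly as a linear semigroup, whatever the noise, and that this semigroup reduces the error by a fixed factor.

Put $q=3\ell(n+1)$ and $M=\lceil q+\ell\rceil$. The letters $c,C$ denote positive constants that depend only on $n,r,\ell,R,C_X$, the set $X$ and its manifold. In particular they do not depend on $Q,B_1,B_2,B_3$ or $P$. By (5), $\rho_X(B(x,h))\le Ch^d$ for all $x\in\mathbb R^n$ and $h>0$.

Write $\|u\|_\infty=\sup_X|u|$, and define
$$A_\sigma u(x)=\sigma^{-d}\int K_\sigma(x,x')u(x')\,d\rho_X(x'),\qquad \|g\|_{M,\sigma}=\max_{|\beta|\le M}\sigma^{|\beta|}\sup_{\mathbb R^n}|\partial^\beta g|.$$
The operator $A_\sigma$ is positive semidefinite on $L^2(\rho_X)$, and
$$\|A_\sigma u\|_{M,\sigma}\le C\|u\|_\infty.\tag{8}$$

### 3.1 Approximation Error

There is $h_0\in(0,1]$ such that, for each $o\in X$, the set $X\cap B(o,h_0)$ lies in a graph over the $h_0$-ball of the tangent space at $o$, with derivatives bounded uniformly in $o$. Let $\pi_o(x)$ be the orthogonal projection of $x-o$ on that tangent space. For $h\le h_0$ define
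$$\omega_h(u)=\sup_{o\in X}\ \min_{\deg\Pi<M}\ \sup_{X\cap B(o,h)}|u-\Pi\circ\pi_o|,$$
where $\Pi$ is a polynomial in $d$ variables. Taylor's formula gives
$$\omega_h(u)\le Ch^r\|u\|_{C^r},\qquad\omega_h(u)\le C(h/\sigma)^M\|u\|_{M,\sigma}\quad(\sigma\le1).\tag{9}$$

The image under $\pi_o$ of $\rho_X$ restricted to $B(o,h)$ has Lebesgue density at most $C$ and mass at least $ch^d$. By the Remez inequality, the part of the $h$-ball where $|\Pi|$ is below a small multiple of its maximum carries at most half of this mass. Hence
$$\sup_{|z|\le h}|\Pi(z)|^2\le Ch^{-d}\int_{B(o,h)}(\Pi\circ\pi_o)^2d\rho_X.\tag{10}$$

We measure the error by local averages. For $0<H\le1$ let
$$\chi_{o,H}(x)=\exp\Big\{-\sqrt{1+|x-o|^2/H^2}\Big\},\qquad[u]_H=\sup_{o\in X}H^{-d/2}\|\chi_{o,H}u\|_{L^2(\rho_X)}.$$
For $H\le H'\le1$, condition (5) gives
$$c\|u\|_{L^2(\rho_X)}\le[u]_H\le C\|u\|_\infty,\qquad[u]_H\le(H'/H)^{d/2}[u]_{H'}.\tag{11}$$
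The first inequality follows by averaging over $o$ with respect to $\rho_X$. For $\sigma\le h\le\min\{H,h_0\}$ we also have
$$\|u\|_\infty\le C\omega_h(u)+C(H/h)^{d/2}[u]_H,\qquad\|A_\sigma u\|_{M,\sigma}\le C(H/\sigma)^{d/2}[u]_H.\tag{12}$$
The first bound comes from (10). For the second, let $o$ be a point of $X$ nearest to $x$. For $x'\in X$ we have $|x'-o|\le2|x'-x|$, so $\sigma^{|\beta|}|\partial_x^\beta K_\sigma(x,x')|\le C\chi_{o,\sigma}(x')^2$. The Cauchy–Schwarz inequality gives the bound $C[u]_\sigma$, and (11) applies.

**Lemma 1** *Let $\sigma\le h\le\min\{H,h_0\}$, $H\le1$ and $0<\theta\le H/\sigma$. Every bounded measurable $u$ satisfies $[e^{-\theta A_\sigma}u]_H\le C[u]_H$ and*
$$[e^{-\theta A_\sigma}u]_H\le C\omega_h(u)+C\Big\{\Big(\frac\sigma h\Big)^M+\Big(\frac h\sigma\Big)^{\frac{n-d}2}\theta^{-1/2}+\frac{\theta\sigma}H\Big\}\big([u]_H+\omega_h(u)\big).$$

*Proof* Fix $o$. Write $\chi=\chi_{o,H}$ and $A=A_\sigma$, and let $\|\cdot\|$ refer to $L^2(\rho_X)$. Since $\log\chi$ is $H^{-1}$-Lipschitz, the kernel of $\chi A\chi^{-1}-A$ is bounded in absolute value by $(\sigma/H)\sigma^{-d}K_\sigma(x,x')e^{|x-x'|/\sigma}$. By Schur's test this operator has norm at most $C\sigma/H$. As $e^{-\theta A}$ is a contraction, the Dyson series gives
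$$\|\chi e^{-\theta A}\chi^{-1}-e^{-\theta A}\|\le e^{C\theta\sigma/H}-1\le C\theta\sigma/H.$$
This proves the first claim. It reduces the second to a bound on $\|e^{-\theta A}(\chi u)\|$.

Take a maximal $h/4$-separated set $\{o_i\}\subset X$. Take smooth functions $\varphi_i$ supported in $B(o_i,h)$, with $\sum_i\varphi_i=1$ on $X$ and $|\partial^\beta\varphi_i|\le Ch^{-|\beta|}$ for $|\beta|\le M$. These balls have bounded overlap. Let $\Pi_i$ be a best polynomial for $u$ at $o_i$, and put
$$g_i=\chi\,\varphi_i\,(\Pi_i\circ\pi_{o_i}),\qquad g=\sum_ig_i,\qquad a_i=\chi(o_i)\sup_{|z|\le h}|\Pi_i(z)|.$$
Then $|\partial^\beta g_i|\le Ca_ih^{-|\beta|}$ on $\mathbb R^n$ for $|\beta|\le M$. The definition of $\omega_h$ and (10) give
$$\|\chi u-g\|\le CH^{d/2}\omega_h(u),\qquad \Sigma^2:=h^d\sum_ia_i^2\le CH^d\big([u]_H+\omega_h(u)\big)^2.$$

Fix a real Schwartz function $\vartheta$ whose Fourier transform equals $1$ near the origin and vanishes outside the unit ball. Let $\vartheta_\sigma=\sigma^{-n}\vartheta(\cdot/\sigma)$ and $\tilde g=g*\vartheta_\sigma$. We have
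$$|g_i-g_i*\vartheta_\sigma|(x)\le Ca_i(\sigma/h)^M(1+|x-o_i|/h)^{-n-1}.$$
For $|x-o_i|\le2h$ this follows from the vanishing moments of $\vartheta$, and elsewhere from its rapid decay. The last factor has bounded sum over $i$, and its integral against $\rho_X$ is at most $Ch^d$. So the Cauchy–Schwarz inequality yields $\|g-\tilde g\|\le C(\sigma/h)^M\Sigma$.

The squared norm $\|\tilde g\|_\sigma^2$ is a constant times $\sigma^{-n}\int|\mathcal F\tilde g(z)|^2e^{\sigma^2|z|^2/2}dz$, where $\mathcal F$ is the Fourier transform. Since $\mathcal F\tilde g$ vanishes for $|z|>1/\sigma$,
$$\|\tilde g\|_\sigma^2\le C\sigma^{-n}\|g\|^2_{L^2(\mathbb R^n)}\le C\sigma^{-n}h^{n-d}\Sigma^2.$$
The restriction map $\iota:\mathscr H_\sigma\to L^2(\rho_X)$ satisfies $\iota\iota^*=\sigma^dA$. Hence $\|e^{-\theta A}\iota\|^2=\sigma^d\|Ae^{-2\theta A}\|\le\sigma^d/\theta$, and
$$\|e^{-\theta A}\tilde g\|\le C(h/\sigma)^{(n-d)/2}\theta^{-1/2}\Sigma.$$
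Adding the contributions of $\chi u-g$, $g-\tilde g$ and $\tilde g$ completes the proof. ∎

### 3.2 Analysis of the Tube

Here and in Section 3.3 we fix an epoch, condition on the past, and drop the index $k$. We extend the data to an infinite stream and disregard the cap $\lfloor N\rfloor$.

Let $f$ be the iterate at the start of the epoch. Put $\bar c=\int(f-f^*)d\rho_X$ and $u=f-f^*-\bar c$. The residuals of the probe are independent copies of
$$Z=W-u(x),\qquad W=\xi-\bar c+wU,$$
and $W$ is independent of $x$. The logistic distribution function $\Phi$ satisfies $|\Phi''|\le\Phi'$. So for every $P$, the variables $W$ and $Z$ have positive densities with
$$|(\log p_W)'|\le1/w,\qquad|(\log p_Z)'|\le1/w.\tag{13}$$
If $\|u\|_\infty\le w$, then also $e^{-1}\le p_Z/p_W\le e$. Once the probe has ended, we write
$$\psi(z)=\mathbf 1_{\{z>b\}}-\mathbf 1_{\{z<a\}},\qquad s=p_W(a)+p_W(b).$$

**Lemma 2** *Suppose that $\|u\|_\infty\le w$ and that $B_2$ exceeds a suitable absolute constant. With probability at least $1-2T^{-4}$ the following statements hold.*

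*(a) The probe uses at most $CJ\Lambda$ of its first $T$ observations.*

*(b) If the probe ends after $m\le T$ observations, then $m\ge2j\ge V\ge\frac12B_2\sigma^{-d}\Lambda$. Moreover, for a fresh copy of $Z$,*
$$cV\le mws\le CV,\qquad m\,\mathbb P(Z\notin[a,b])\le4j,\qquad|\mathbb E\psi(Z)|\le Cws/\sqrt{B_2}.$$

*(c) Let $\Gamma=C_1B_2\sigma^{-d}\Lambda$, with $C_1$ a suitable absolute constant. Suppose that an interval $I$ with $|I|\le w$ and $P(I)>0$ satisfies $\Gamma\nu(I)^2/P(I)^2\le J$ and $\Gamma\nu(I)/P(I)^2\le T$. Then the probe ends after at most $\Gamma\nu(I)/P(I)^2$ observations.*

*Proof* The sequential ranks of the residuals are independent, and the $i$-th residual is used with probability $\min\{1,2J/i\}$. Bernstein's inequality gives (a) with probability at least $1-T^{-4}$.

Next apply Bernstein's inequality to all intervals whose endpoints are quantiles of $Z$ at multiples of $1/T$. Any other interval lies between two of these. So with probability at least $1-T^{-4}$, for all $m\le T$ and all intervals $I'$, bounded or not,
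$$\big|\#\{i\le m:Z_i\in I'\}-m\mathbb P(Z\in I')\big|\le C\big(\sqrt{m\mathbb P(Z\in I')\Lambda}+\Lambda\big).\tag{14}$$
Solving this quadratic inequality gives the same bound with the count in place of $m\mathbb P(Z\in I')$ under the root. We work on this event.

(b) The $V$ counted residuals are among the $j$ smallest and the $j$ largest. So $V\le2j$, and (3) gives the lower bound on $V$. By (14), the set $[a-w,a]\cup[b,b+w]$ has probability between $V/(2m)$ and $2V/m$. By (13), this probability is within a factor $e^2$ of $ws$. Finally, $m\mathbb P(Z<a)$ and $m\mathbb P(Z>b)$ both equal $j+O(\sqrt{j\Lambda})$, and (3) gives $\sqrt{j\Lambda}\le V/\sqrt{B_2}$.

(c) The stopping rule is symmetric under reflection. So we may assume that $\nu(I)=P([z_I,\infty))$, where $z_I$ is the left endpoint of $I$. Let $z_0=z_I-\bar c$. We have $\Phi'\ge1/6$ on $[0,1]$ and $\Phi\le2\Phi'$ on $(-\infty,0]$. Therefore
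$$wp_W(z_0)=\mathbb E\Phi'\Big(\frac{\xi-z_I}w\Big)\ge\frac{P(I)}6,\qquad\mathbb P(W>z_0)=\mathbb E\Phi\Big(\frac{\xi-z_I}w\Big)\le\nu(I)+2wp_W(z_0).$$
Put $\bar p=wp_Z(z_0)$ and $\bar\nu=\min\{\mathbb P(Z>z_0),\mathbb P(Z<z_0)\}$. These bounds, (13) and $\nu(I)\ge P(I)$ give
$$cP(I)\le\bar p\le\bar\nu\le\tfrac12,\qquad\bar\nu/\bar p\le C\nu(I)/P(I).$$
Reflecting again if necessary, assume that $\bar\nu=\mathbb P(Z>z_0)$.

Let $m=\lceil C'B_2\sigma^{-d}\Lambda\bar\nu/\bar p^2\rceil$. Choose $C'\ge400$ so large that the right side of (14) is at most $m\bar p/20$ for intervals of probability at most $\bar\nu$. If $C_1$ is large, then $m\le\Gamma\nu(I)/P(I)^2\le T$ and $m\bar\nu\le J$.

By (13), each of $(z_0,z_0+w]$ and $(z_0+w,z_0+2w]$ has probability at least $\bar p/10$. Let $j$ be the number of the first $m$ residuals that exceed $z_0+w$. Then $1\le j\le m\bar\nu\le\min\{J,m/2\}$. For this $j$, the interval $[b,b+w]$ contains every residual in $(z_0+w,z_0+2w]$. Hence $V\ge m\bar p/20$ and $V^2/j\ge m\bar p^2/(400\bar\nu)$, which implies (3). ∎

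### 3.3 Sample Error in One Epoch

Let $f+g_i$ be the iterate after $i$ steps of the descent. We compare $g_i$ with the function on $\mathbb R^n$ given by
$$G(\theta)=-\int_0^\theta A_\sigma e^{-\theta'A_\sigma}u\,d\theta'.$$
It satisfies $G'=-A_\sigma(u+G)$, and $u+G(\theta)=e^{-\theta A_\sigma}u$ on $X$. Put $\Theta=Q^{2\ell}$.

**Lemma 3** *Given $Q$ and $E_0\ge1$, there are constants $E\ge E_0$, $B_1\ge E$ and $B_2$, independent of the epoch and of $P,T,N$, with the following property. Suppose that $\|u\|_\infty\le E_0\delta$, and that the probe has ended with $m\le T$ and the conclusions of Lemma 2(b). Then, with conditional probability at least $1-2T^{-4}$, the descent uses at most $Cj$ observations, and*
$$\max_{i\le m}\|u+g_i\|_\infty\le E\delta,\qquad\|g_m-G(\theta)\|_{M,\sigma}\le\delta/Q$$
*for some $\theta\in[c\Theta,C\Theta]$.*

*Proof* Let $\Delta=\eta s\sigma^d$ and $\theta=m\Delta=\Theta mws/V$. By Lemma 2(b), $\theta\in[c\Theta,C\Theta]$ and $\Delta\le C\Theta/B_2$. By (8), we can take $E=1+e^{C\Theta}E_0$ so that $\|u+G\|_\infty\le(E-1)\delta$ on $[0,\theta]$. We require $B_1\ge E$, so that $E\delta\le w$.

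*The mean step.* Let $\mu(z)=\mathbb E\psi(W-z)$. Then $\mu'(z)=-p_W(a+z)-p_W(b+z)$, and (13) gives
$$|\mu(z)-\mu(0)+sz|\le sz^2/w\qquad\text{for }|z|\le w.$$
We have $\int u\,d\rho_X=0$ and $\int\mu(u)\,d\rho_X=\mathbb E\psi(Z)$. So Lemma 2(b) bounds $|\mu(0)|$ by $sE^2\delta^2/w+Cws/\sqrt{B_2}$. Thus, for $|z|\le E\delta$,
$$|\mu(z)+sz|\le Cs\delta\Big(\frac{E^2}{B_1}+\frac{B_1}{\sqrt{B_2}}\Big),\qquad\mathbb E\psi(W-z)^2\le\frac{4e^2j}m.\tag{15}$$
The second bound holds because the density of $W-z$ is at most $e^2p_Z$. The conditional mean of $g_{i+1}-g_i$ is $\eta\sigma^dA_\sigma[\mu(u+g_i)]$.

*The fluctuation.* Let $i^*$ be the first $i$ with $\|u+g_i\|_\infty>E\delta$, or $m$ if there is none. Let $\mathcal M_i$ be the martingale part of $g_i$, stopped at $i^*$. Fix $x$ and $|\beta|\le M$. By (15), (3) and Lemma 2(b), the martingale $\sigma^{|\beta|}\partial^\beta\mathcal M_i(x)$ has increments and total conditional variance bounded respectively by
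$$C\eta\le\frac{C\Theta w}{B_2\Lambda},\qquad C\eta^2j\sigma^d\le\frac{C\Theta^2w^2}{B_2\Lambda}.$$
Freedman's inequality [7] states that a martingale starting at zero, with increments bounded by $\bar a$ and total conditional variance at most $\bar v$, exceeds $z$ in absolute value at some time with probability at most $2\exp\{-z^2/(2\bar v+2\bar az)\}$.

We apply it on a $T^{-2}$-net of the points within distance $T$ of $X$. This net has at most $CT^{3n}$ points. Since $\sigma^{-1}\le T$, the functions $\sigma^{|\beta|}\partial^\beta\mathcal M_i$ are $C\eta T^2$-Lipschitz. At distance more than $T$ from $X$ they are bounded by $C\eta$. Hence, with probability at least $1-T^{-4}$,
$$\max_i\|\mathcal M_i\|_{M,\sigma}\le C\Theta B_1\delta/\sqrt{B_2}.$$
By (15) and the same inequality, at most $Cj$ observations are used up to $i^*$, again with probability at least $1-T^{-4}$.

*The comparison.* By (8), $G((i+1)\Delta)-G(i\Delta)$ differs from $-\Delta A_\sigma(u+G(i\Delta))$ by at most $C\Delta^2E\delta$ in $\|\cdot\|_{M,\sigma}$. So for $i\le i^*$, the numbers $d_i=\|g_i-G(i\Delta)\|_{M,\sigma}$ satisfy
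$$d_i\le C\Delta\sum_{l<i}d_l+C\Theta\delta\Big(\frac{E^2}{B_1}+\frac{B_1}{\sqrt{B_2}}+\frac{\Theta E}{B_2}\Big).$$
By Gronwall's inequality, $d_i$ is at most $e^{C\Theta}$ times the last term. Choosing first $B_1$ and then $B_2$ large gives $d_i\le\delta/Q$. In particular $\|u+g_{i^*}\|_\infty<E\delta$, so $i^*=m$. ∎

### 3.4 Information in One Step

Let $P_z$ be the law of $\xi+z$. For a Borel set $S$, consider the observation that reveals a response in $S$ and otherwise reveals only that the response is outside $S$. Let $\mathcal H^2(S,z)$ be the squared Hellinger distance between its laws under $P$ and $P_z$, that is, the squared $L^2$ distance between the square roots of their densities. It is at most the $L^1$ distance between the densities. So for every $P$,
$$\mathcal H^2(S,z)\le2\big(P(S)+P_z(S)\big).\tag{16}$$
Constants with the subscript $\kappa$ may also depend on $\kappa$.

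**Lemma 4** *Let $P$ be $\kappa$-regular, and put $\varphi=\min\{1,\delta p/v\}$ where $p>0$. Up to factors depending only on $\kappa$,*
$$D_P(\delta;T,N)\asymp\sup_y\ \min\{N,Tv(y)\}\,\varphi(y)^2.\tag{17}$$
*If $\bar D\ge\max\{1,D_P(\delta;T,N)\}$, then for all $S$ and all $|z|\le\delta$,*
$$\mathcal H^2(S,z)\le C_\kappa\bar D\Big(\frac{P(S)+P_z(S)}N+\frac\Lambda T\Big).\tag{18}$$

*Proof* The function $\varrho=v/p$ is $(1+\kappa)$-Lipschitz, and we have $|(\log v)'|\le1/\varrho$ and $|(\log p)'|\le\kappa/\varrho$. Let $c_\kappa=1/(2+2\kappa)$. Within distance $c_\kappa\varrho(y)$ of $y$ we have $\varrho\ge\varrho(y)/2$. So $v$ cannot reach zero there, and these points lie in the interior of the support. It follows that
$$\Big|\log\frac{p(y+z)}{p(y)}\Big|\le\frac{2\kappa|z|}{\varrho(y)}\le1\qquad\text{for }|z|\le c_\kappa\varrho(y).\tag{19}$$

The interval $I=[y,y+\min\{\delta,c_\kappa\varrho(y)\}]$ therefore has $P(I)\ge c_\kappa v(y)\varphi(y)/e$ and $v(y)\le\nu(I)\le3v(y)$. This gives the lower bound on $D_P$ in (17).

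Conversely, split any $I$ with $|I|\le\delta$ into three intervals of equal mass. On the middle one, $\nu(I)/3\le v\le\nu(I)$, and $p\ge P(I)/(3\delta)$ at some point. At that point $\varphi\ge P(I)/(3\nu(I))$. This gives the upper bound.

We next claim that, for $|y-y'|\le\delta$,
$$\big(\sqrt{p(y)}-\sqrt{p(y')}\big)^2\le C_\kappa\big((p\varphi^2)(y)+(p\varphi^2)(y')\big),$$
where $p\varphi^2=0$ off the support. We may assume that $p(y)\ge p(y')$ and $p(y)>0$. If $\delta\le c_\kappa\varrho(y)$, the claim follows from (19). Otherwise $\varphi(y)\ge c_\kappa$, and the left side is at most $p(y)$.

By (17), $\varphi^2\le C_\kappa(\bar D/N+\min\{1,\bar D/(Tv)\})$. The variable $v(\xi)$ is uniform on $[0,\frac12]$, so the last minimum has mean at most $4\bar D\Lambda/T$. Hence $\mathcal I(S)=\int_S(\sqrt p-\sqrt{p(\cdot-z)})^2$ obeys the bound in (18). Finally,
$$\mathcal H^2(S,z)=\mathcal I(S)+\big(\sqrt{1-P(S)}-\sqrt{1-P_z(S)}\big)^2.$$
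If $P(S)\le\frac12$, the last term is at most $2(P(S)-P_z(S))^2\le8\mathcal I(S)$. If $P(S)>\frac12$, we use $\mathcal H^2(S,z)\le\mathcal I(\mathbb R)$ instead. Both cases give (18). ∎

The next lemma combines Assouad's method [19] with the idea of the Hellinger process [13].

**Lemma 5** *Let $0<\delta\le1$ and $\lambda_1,\lambda_2\ge0$. Suppose that $\mathcal H^2(S,z)\le\lambda_1(P(S)+P_z(S))+\lambda_2$ for all $S$ and all $|z|\le\delta$. Suppose also that $\lambda_1N+\lambda_2T\le c_0\delta^{-d/r}$, where $c_0>0$ is a suitable constant. Then for every passive algorithm with budget $N$ and output $\tilde f$, there is $f^*\in\mathscr F$ such that $|\tilde f-f^*|_1\ge c\delta$ with probability at least $1/50$.*

*Proof* Let $h=c\delta^{1/r}$ with $c$ small. By (5) there are disjoint balls $O_1,O_1',\dots,O_{n_0},O'_{n_0}$ of radius $h$, centred in $X$, with $n_0\ge ch^{-d}$. Rescale a fixed smooth bump to obtain functions $\varphi_j$ supported in $O_j$, with $0\le\varphi_j\le\delta$ and $\varphi_j=ch^r$ on the concentric ball of radius $h/2$. If the last constant is small, then $f_\gamma=\sum_j\gamma_j\varphi_j$ lies in $\mathscr F$ for all $\gamma\in\{0,1\}^{n_0}$.

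Fix $(\gamma,j)$, and let $\gamma'$ differ from $\gamma$ in coordinate $j$ only. Let $L_t$ be the likelihood ratio of $\gamma'$ to $\gamma$ for everything seen up to step $t$. Thus $\mathbb E_\gamma[L_tY]\le\mathbb E_{\gamma'}Y$ for every nonnegative $Y$ determined by that record. Let $t^*$ be the first $t$ with $L_t<e^{-1}$, or $T$ if there is none.

For $t\le t^*$ write $\sqrt{L_t/L_{t-1}}=1+\varepsilon_t$. Let $\mathcal H_t^2$ be the squared Hellinger distance for step $t$, given the past, $x_t$ and $S_t$. Under $\gamma$, the conditional mean of $\varepsilon_t$ is $-\mathcal H_t^2/2$, and its conditional second moment is at most $\mathcal H_t^2$.

We have $\mathcal H_t=0$ unless $x_t\in O_j$, and $L_{t-1}\ge e^{-1}$ for $t\le t^*$. Let $N_j$ count the used observations with $x_t\in O_j$. The hypothesis gives
$$\mathcal K:=\mathbb E_\gamma\sum_{t\le t^*}\mathcal H_t^2\le\lambda_1\big(\mathbb E_\gamma N_j+e\,\mathbb E_{\gamma'}N_j\big)+\lambda_2T\rho_X(O_j).$$
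The average of $\mathcal K$ over $(\gamma,j)$ is at most $(4\lambda_1N+\lambda_2T)/n_0$. This is at most $1/800$ if $c_0$ is small. So $\mathcal K\le1/400$ for at least half of the pairs.

For such a pair, with sums over $t\le t^*$,
$$\mathbb E_\gamma\sum\varepsilon_t^2\le\mathcal K,\qquad\mathbb E_\gamma\Big|\sum\varepsilon_t\Big|\le\sqrt{\mathcal K}+\mathcal K/2.$$
With probability at least $\frac12$, both sums are at most $\frac14$ in absolute value. Since $\log(1+\varepsilon)\ge\varepsilon-\varepsilon^2$ for $|\varepsilon|\le\frac12$, we then have $L_{t^*}\ge e^{-1}$, and so $t^*=T$. Hence the two error probabilities of any test between $\gamma$ and $\gamma'$ sum to at least $\mathbb E_\gamma\min\{1,L_T\}\ge1/(2e)$.

Define $|g|_{(j)}=\inf_{z\in\mathbb R}\int_{O_j\cup O_j'}|g-z|\,d\rho_X$. Then $|g|_1\ge\sum_j|g|_{(j)}$ and $|\varphi_j|_{(j)}\ge ch^{r+d}$. Let $\hat\gamma_j\in\{0,1\}$ minimize $|\tilde f-\hat\gamma_j\varphi_j|_{(j)}$. By the triangle inequality,
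$$|\tilde f-f_\gamma|_1\ge ch^{r+d}\,\#\{j:\hat\gamma_j\ne\gamma_j\}.$$
Averaged over $\gamma$, the expected fraction of wrong coordinates is at least $1/(8e)>1/22$. So for some $\gamma$, this fraction is at least $1/44$ with probability at least $1/44$. Since $n_0h^{r+d}\ge c\delta$, the lemma follows. ∎

### 3.5 Bounding the Total Error

**Proof of Theorem 2** We first disregard the cap $\lfloor N\rfloor$. By (3) and $V\le2j\le m$, a probe can end within the data only if $\sigma_k^{-d}\le T$. So at most $1+\Lambda$ epochs begin. The induction below verifies the hypotheses of Lemmas 2 and 3 in each of them. We work on the event that all their conclusions hold. It has probability at least $1-4(1+\Lambda)T^{-4}\ge1-1/T$.

*Accuracy.* Put $H_k=Q^{-2k}$ and $h_k=Q\sigma_k$ for $k\ge1$, and $H_0=1$. Then $\delta_k=QH_k^r$ and $H_k/\sigma_k=Q^{3\ell}$. We take $Q$ so large that $h_1\le h_0$. Let $g^{(k)}$ be the change of the iterate during epoch $k$, and let $u_k$ be the centred error after it. We prove by induction, for the completed epochs, that
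$$[u_k]_{H_k}\le\delta_k,\qquad\|g^{(k)}\|_{M,\sigma_k}\le Q^q\delta_k.\tag{20}$$
At $k=0$ only the first bound is needed. It holds for large $Q$, since $[u_0]_1\le C$ and $\delta_0=Q$.

Assume (20) before epoch $k$, and write $u=u_{k-1}$. By (11),
$$[u]_{H_k}\le Q^d\delta_{k-1}=Q^{d+2r}\delta_k.$$
We have $h_k/\sigma_{k-1}=1/Q$ and $M\ge q+2r+1$. So (9) and a geometric sum give
$$\omega_{h_k}(u)\le Ch_k^r+CQ^q\sum_{1\le l<k}(h_k/\sigma_l)^M\delta_l\le C\delta_k/Q+CQ^{q+2r-M}\delta_k\le C\delta_k/Q.$$
By (12), $\|u\|_\infty\le E_0\delta_k$, with $E_0$ depending on $Q$ but not on $k$. We take $E,B_1,B_2$ from Lemma 3 for this $E_0$, with $B_2$ also large enough for Lemma 2. Both lemmas then apply, and every iterate of epoch $k$ satisfies
$$|f_t-f^*|_\infty\le E\delta_k.\tag{21}$$

Suppose that the epoch is completed. The time $\theta$ of Lemma 3 is of order $Q^{2\ell}$, so it is at most $H_k/\sigma_k$ for large $Q$. Since $\ell\ge n+2r+1$, Lemma 1 gives
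$$[e^{-\theta A_{\sigma_k}}u]_{H_k}\le C\delta_k/Q+C\big(Q^{-M}+Q^{\frac{n-d}2-\ell}+Q^{-\ell}\big)Q^{d+2r}\delta_k\le C\delta_k/Q.$$
Adding the sample error of Lemma 3 and recentring, we obtain $[u_k]_{H_k}\le C\delta_k/Q$ from (11). Moreover, by (12) and the first claim of Lemma 1,
$$\|g^{(k)}\|_{M,\sigma_k}\le\delta_k/Q+CQ^{2\ell}\,Q^{3\ell d/2}\,Q^{d+2r}\delta_k\le CQ^{q-1}\delta_k.$$
None of these constants $C$ depends on $Q$. Fixing $Q$ larger than all of them proves (20).

*Sparsity.* By Lemmas 2(a) and 3, each epoch uses at most $CJ\Lambda$ observations. The total is at most $CN/B_3$, which is less than $N/2$ for large $B_3$. So the cap has no effect.

*Progress.* Let $\delta^*=\delta_P(T/\Lambda,N/\Lambda^3)$, and let $\hat k$ be the first epoch not completed by the end of the data. We show that $\delta_{\hat k}$ is at most a constant times $\delta^*$. This is clear if $\delta^*=1$. Otherwise take any $\delta\in(\delta^*,1]$. By Definition 3 there is an interval $I$ with $|I|\le\delta$ and
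$$\frac{\nu(I)^2}{P(I)^2}\le\frac{2\delta^{d/r}N}{\Lambda^3},\qquad\frac{\nu(I)}{P(I)^2}\le\frac{2\delta^{d/r}T}\Lambda.$$

Consider the epochs with $\sigma_k\ge B_4\delta^{1/r}$, where $B_4\ge1$. For these we have $w_k\ge\sigma_k^r\ge|I|$. With $\Gamma_k=C_1B_2\sigma_k^{-d}\Lambda$, and with the sum taken over these epochs,
$$1\le\Gamma_k\frac{\nu(I)^2}{P(I)^2}\le\frac{CB_2N}{B_4^d\Lambda^2},\qquad\sum_k2\Gamma_k\frac{\nu(I)}{P(I)^2}\le\frac{CB_2T}{B_4^d}.$$
If $B_4$ is large in terms of $B_2$ and $B_3$, the first quantity is at most $J$ and the second is at most $T$. By Lemma 2(c), all these epochs are completed.

Thus $\sigma_{\hat k}<B_4\delta^{1/r}$. The ratio $\delta_k/\sigma_k^r$ does not depend on $k$. Letting $\delta\downarrow\delta^*$ and using (21), we obtain
$$|f_{T+1}-f^*|_\infty\le E\delta_{\hat k}\le C^*\delta^*.\tag{22}$$
The second inequality of the theorem follows from (6). ∎

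**Proof of Theorem 3** Let $\delta=\delta_P(T,N)/2$ and $\bar D=\delta^{-d/r}$. Then $\bar D\ge\max\{1,D_P(\delta;T,N)\}$. So (18) gives the first hypothesis of Lemma 5 for all shifts of size at most $\delta$, with $\lambda_1N+\lambda_2T\le2C_\kappa\Lambda\delta^{-d/r}$. Apply that lemma at the scale $c'_\kappa\Lambda^{-r/d}\delta$, with $c'_\kappa$ small. ∎

**Proof of Corollary 1** By (17),
$$D_P(\delta;T,N)\asymp\sup_{0<v\le1/2}\min\{N,Tv\}\,\min\{1,\delta^2v^{-2/\alpha}\}.$$
For $\alpha\le2$ we have $v\min\{1,\delta^2v^{-2/\alpha}\}\le\delta^\alpha$. So the supremum is at most $\min\{N,T\delta^\alpha\}$, and $v=\delta^\alpha/2$ attains this order.

For $\alpha\ge2$ we have $\min\{N,Tv\}\le N^{1-2/\alpha}(Tv)^{2/\alpha}$. So the supremum is at most $\min\{N,N(T/N)^{2/\alpha}\delta^2\}$, and $v=N/(2T)$ attains this order. Comparing with $\delta^{-d/r}$ gives the result. ∎

**Proof of Corollary 2** We use Lepski's principle. Take $\ell=n+2r_1+1$. The constants in the proof of Theorem 2 are then uniform in $r\in[r_0,r_1]$. Also $\|f^*\|_{C^{r'}}\le CR$ for $r_0\le r'\le r$, and we tune the algorithm for this radius.

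On the same stream, run one copy of Definition 2 for each smoothness $r^{(i)}=r_0+i/\Lambda\le r_1$, and share the budget equally among them. Copy $i$ returns a function $f^{(i)}$ and the observable radius $\bar\delta_i=E\delta_{\hat k}$ from (22). Let $\hat\imath$ be the largest index such that
$$|f^{(i)}-f^{(l)}|_\infty\le\bar\delta_i+\bar\delta_l\qquad\text{for all }i,l\le\hat\imath.$$
Among the copies $i\le\hat\imath$, output one with the smallest radius.

Let $i_0$ be the largest index with $r^{(i_0)}\le r$. With probability at least $1-C\Lambda/T$, (22) holds for all $i\le i_0$. Then $\hat\imath\ge i_0$, and the output has error at most $3\bar\delta_{i_0}$.

It remains to compare $\delta_P$ at the smoothness levels $r$ and $r'=r^{(i_0)}$. Suppose that $\delta\le1$ satisfies the inequality in Definition 3 for $r$. Then $\delta^{-d/r}\le T$, and $\delta'=\delta^{r'/r}\ge\delta$ satisfies the inequality for $r'$. Moreover $\delta'/\delta\le T^{(r-r')/d}\le e$. Together with (6) and (22), this proves the claim. ∎

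**Proof of Theorem 1** For $I=[1-\delta,1]$ with $\delta\le1$, we have $\nu(I)=P(I)\ge\delta/2$. Hence, for all $T',N'>0$,
$$D_P(\delta;T',N')\ge\min\{N',T'\delta/2\},\qquad\delta_P(T',N')\le\max\big\{(N')^{-\frac rd},(2/T')^{\frac r{r+d}}\big\}.$$
Theorem 2 therefore bounds the error modulo constants by a constant times $(\Lambda/T)^{r/(r+d)}$, with probability at least $1-2/T$.

With probability at least $1-1/T$, the largest and smallest of the remaining noise values are within $C\Lambda/T$ of $1$ and $-1$. Their midrange is then $O(\Lambda/T)$. The argument for (7) applies equally to the midrange, and gives the upper bound.

For the lower bound we use Lemma 5 twice. By (16) we may take $(\lambda_1,\lambda_2)=(2,0)$, which gives the term $(N')^{-r/d}$. Next, the density $p$ has total variation $2(\zeta+1)$, so
$$\mathcal H^2(S,z)\le\|p-p(\cdot-z)\|_{L^1}\le2(\zeta+1)|z|.$$
We may therefore also take $(\lambda_1,\lambda_2)=(0,2(\zeta+1)\delta)$, which gives the term $T^{-r/(r+d)}$. ∎
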